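\documentclass[a4paper,twoside,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{{\bf The Exact Range of the Angle between the Extremal Embeddings of Heterogeneous Datasets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how close the minimum and maximum points of the trace problem for the coupled graph Laplacian can be. Their distance was recently proposed as an indicator of heterogeneity, with values near zero signalling a stable system. We prove that, unless the functional is constant, the largest principal angle between the two solution subspaces is at least $\pi/4,$ and that every pair of real subspaces obeying this bound occurs. For every latent dimension, we find the exact joint range of this angle, the ratio of the extremal values, and their phase shift. Finally, for heat kernel weights of fixed bandwidth, we show that the normalized indicator tends to $\sqrt2$ on large samples from any joint distribution with compact infinite support.
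\end{abstract}
\begin{small}\textbf{Keywords:}
Manifold alignment; Coupled graph Laplacian; Principal angles; $m$-numerical range; Crawford number; Numerical radius.
\end{small}

\section{Introduction}

A multi-omics experiment describes the same cells by several families of measurements, and each family gives its own notion of which cells are similar. A joint embedding has to reconcile these notions, so one would like to measure how strongly they disagree. In the paper \cite{Natural}, the graph Laplacian method \cite{Belkin} was extended to two datasets by taking their Laplacians as the real and imaginary parts of one matrix $L.$ Kukushkin, Arbatskiy, Balandin and Churov \cite{Source} then considered both the minimum and the maximum of $|\tr X^{\ast}LX|$ over normalized $m$-frames. They proposed the distance $\Delta_m$ between the two extremal points as an indicator, reading $\Delta_m\approx0$ as a stable system and $\Delta_m\gg0$ as a stratified population.

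This raises the question of which mutual positions of the two extremal points are possible at all. For one selfadjoint operator, the answer comes from the orthogonality of eigenvectors. For the coupled Laplacian, the extremal points consist of eigenvectors of two different selfadjoint operators, which in general do not commute.

In terms of matrix analysis, we are comparing the preimages of the nearest and the farthest point of an $m$-numerical range. For $m=1,$ the vectors attaining the Crawford number and the numerical radius are characterized in \cite{Sain}, and preimages of extreme points are studied in \cite{Weis}. For general $m,$ the dimensions spanned by the preimage of a point are computed in \cite{Lau}. These results describe one preimage at a time. The closest estimate known to us comes from approximation theory: the Bernstein--Szeg\H{o} inequality separates the minimum and maximum points of a polynomial on a sphere \cite{Dubiner,Vianello}. Remark \ref{R1} adapts that argument to subspaces. It yields the constant $\pi/4,$ but neither the exact range nor its realization by graphs. On the statistical side, it is shown in \cite{Luxburg} that eigenvectors of an unnormalized Laplacian may degenerate into Dirac functions, and this phenomenon motivates our last theorem.

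In this paper, we answer the question in three ways. First, we find all possible values of the triple formed by the largest principal angle, the ratio of the extremal values, and their phase shift (Theorems \ref{T1} and \ref{T2}). The answer does not depend on $m.$ It implies that the cosine of the angle is at most quadratic in the phase spread of the weights when the ratio is fixed, and we obtain the asymptotically sharp constant. Second, we characterize the pairs of subspaces that occur as the unique solutions (Theorem \ref{T3}). Third, we prove that on large samples all principal angles tend to $\pi/2,$ however the two datasets depend on each other (Theorem \ref{T4}).

\section{Preliminaries}

Throughout the paper, $\mathbb K$ is the open first quadrant of $\mathbb C,$ $\mathbf 1=(1,\dots,1)^T,$ and $1\le m\le n-2.$ Following \cite{Source}, let $W$ be a symmetric $n\times n$ matrix with entries in $\mathbb K.$ The main example is given by the heat kernels of two datasets,
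\begin{equation}\label{heat}
W_{sj}=e^{-\|\mathbf x^{(1)}_s-\mathbf x^{(1)}_j\|^2}+i\,e^{-\|\mathbf x^{(2)}_s-\mathbf x^{(2)}_j\|^2},
\end{equation}
where the bandwidths are absorbed in the units of measurement. Let $D$ be the diagonal matrix of the row sums of $W,$ and put
$$
L=D-W,\qquad T=\mathrm{diag}\{t_1,\dots,t_n\},\quad t_j=\re(D_{jj}e^{i\zeta_j}),
$$
where $\zeta_j\in(0,\pi/2)$ are such that $t_j>0.$ Since $t_j$ can take any value in $(0,\re D_{jj}),$ a sufficiently small multiple of any positive diagonal matrix is an admissible $T.$ Define
$$
\mathfrak M^n_m=\{X\in\mathbb C^{n\times m}:\ X^{\ast}\mathbf 1=0,\ X^{\ast}TX=I_m\},
$$
\begin{equation}\label{psi}
\psi(X)=\tr X^{\ast}LX=\frac12\sum_{s,j}\|\mathbf x^{\cdot}_s-\mathbf x^{\cdot}_j\|^2W_{sj},
\end{equation}
where $\mathbf x^{\cdot}_s$ are the rows of $X.$ The values of $\arg\psi$ on $\mathfrak M^n_m$ fill a closed interval in $(0,\pi/2),$ whose length we denote by $\omega.$ By \eqref{psi},
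$$
\omega\le\max_{s\ne j}\arg W_{sj}-\min_{s\ne j}\arg W_{sj}.
$$
In particular, $\omega=0$ if the two weight matrices are proportional.

Equip $\mathcal H=\{\mathbf x\in\mathbb C^n:\sum x_j=0\}$ with the inner product $\langle\mathbf x,\mathbf y\rangle=(T\mathbf x,\mathbf y)_{\mathbb C^n}.$ We say that a matrix $M$ \emph{induces} the operator on $\mathcal H$ whose form is $(M\mathbf x,\mathbf y)_{\mathbb C^n}.$ Let $S$ be induced by $L.$ The set $\mathfrak M^n_m$ consists of the orthonormal $m$-frames in $\mathcal H,$ and $\psi(X)=\tr SZ,$ where $Z$ is the orthogonal projection onto the span of the frame. Accordingly, we write $\psi(Z)=\tr SZ$ for operators $Z$ on $\mathcal H.$

By Berger's theorem, the $m$-numerical range $\Theta_m=\psi(\mathfrak M^n_m)$ is convex. The convex hull of the projections of rank $m$ is the set $\{0\le Z\le I,\ \tr Z=m\}$ (see \cite[Sections 2, 4]{Lau} for both facts). Therefore
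\begin{equation}\label{fan}
\Theta_m=\{\psi(Z):\ 0\le Z\le I,\ \tr Z=m\}.
\end{equation}

Let $P,Q$ be orthogonal projections of rank $m$ in $\mathcal H.$ By the singular value decomposition, their ranges have orthonormal bases of \emph{principal vectors} $\mathbf a_j,\mathbf b_j$ such that
$$
\langle\mathbf a_j,\mathbf b_k\rangle=0\ \ (j\ne k),\qquad\langle\mathbf a_j,\mathbf b_j\rangle=\cos\varphi_j,\qquad\pi/2\ge\varphi_1\ge\dots\ge\varphi_m\ge0.
$$
We denote the largest principal angle $\varphi_1$ by $\varphi.$ Note that $\|PQ\|=\cos\varphi_m.$ The operator $\mathbf x\mapsto\langle\mathbf x,\mathbf b\rangle\mathbf a$ is written $\mathbf a\otimes\mathbf b.$

For $p,q,w\in\mathbb C$ and $0\le c<1,$ consider the forms
$$
F=p\xi^2+2w\xi\eta+q\eta^2,\qquad G=\xi^2+2c\xi\eta+\eta^2,\qquad(\xi,\eta)\in\mathbb R^2\setminus\{0\}.
$$
Let $\mathcal E(p,q,w,c)$ be the convex hull of the values of $F/G.$ It is an elliptical disc, possibly degenerate. For $m=1,$ the next lemma is the classical reduction of the numerical range to dimension two \cite{Davis}. For $m>1,$ it shows that a single ellipse still suffices and that only the largest angle matters.

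\begin{lemma}\label{L1}
If $P\ne Q,$ then $\mathcal E(\psi(P),\psi(Q),w,\cos\varphi)\subset\Theta_m$ for some $w\in\mathbb C.$
\end{lemma}
\begin{proof}
Let $c=\cos\varphi.$ Put $\gamma_j=c/\cos\varphi_j$ if $c>0,$ and $\gamma_j=0$ otherwise. Since $0\le\gamma_j\le1,$ the operators
$$
Z_j=\xi^2\,\mathbf a_j\otimes\mathbf a_j+\gamma_j\xi\eta\,(\mathbf a_j\otimes\mathbf b_j+\mathbf b_j\otimes\mathbf a_j)+\eta^2\,\mathbf b_j\otimes\mathbf b_j
$$
are nonnegative. All of them have the same trace $G,$ and they act in the mutually orthogonal subspaces $\mathrm{span}\{\mathbf a_j,\mathbf b_j\}.$ Hence $Z=G^{-1}\sum_jZ_j$ satisfies $0\le Z\le I$ and $\tr Z=m.$ Moreover, $\psi(Z)=F/G$ with $p=\psi(P),$ $q=\psi(Q)$ and some $w$ independent of $\xi,\eta.$ It remains to apply \eqref{fan}.
\end{proof}

\section{The geometric meaning of the indicator}

Consider the problems
$$
\mathrm{PI})\ \ \min_{X\in\mathfrak M^n_m}|\psi(X)|,\qquad\qquad\mathrm{PII})\ \ \max_{X\in\mathfrak M^n_m}|\psi(X)|.
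$$
Let $\mathfrak A,\mathfrak B$ be arbitrary solutions of PI and PII. We also call the corresponding projections $P,Q$ solutions, and uniqueness always refers to them. Let $\varphi$ be their largest principal angle, and put
$$
\kappa=\frac{|\psi(P)|}{|\psi(Q)|},\qquad\delta=|\arg\psi(P)-\arg\psi(Q)|\le\omega<\frac\pi2.
$$
If $\kappa=1,$ every frame solves both problems, so the case of interest is $0<\kappa<1.$

The indicator of \cite{Source} is the operator norm $\Delta_m=\|\mathfrak A-\mathfrak B\|.$ Replacing $W$ by $sW$ multiplies it by $s^{-1/2},$ so we use the scale-free version
$$
\hat\Delta_m=\|T^{1/2}(\mathfrak A-\mathfrak B)\|,\qquad t_{\max}^{-1/2}\hat\Delta_m\le\Delta_m\le t_{\min}^{-1/2}\hat\Delta_m.
$$
We have $\hat\Delta_m^2=\|2I-C-C^{\ast}\|,$ where $C=\mathfrak A^{\ast}T\mathfrak B$ has the singular values $\cos\varphi_j.$ It follows that
\begin{equation}\label{ind}
\hat\Delta_m\ge2\sin\frac\varphi2,\qquad|\hat\Delta_m^2-2|\le2\|PQ\|.
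\end{equation}
For the first inequality, test the matrix on a unit vector $\mathbf v$ with $\|C\mathbf v\|=\cos\varphi.$ Equality holds when the frames consist of the principal vectors. Thus $\varphi$ determines the least value of the indicator over all choices of bases.

\subsection{The separation of the extremal points}

A multiplication by a constant, and a conjugation if necessary, bring the extremal values to the form
\begin{equation}\label{pq}
p=\kappa e^{i\delta/2},\qquad q=e^{-i\delta/2}.
\end{equation}
Put $u=\cos\delta.$ For $\delta>0,$ the equations $\re(\bar pz)=\kappa^2,$ $\re(\bar qz)=1$ have the unique solution
\begin{equation}\label{z}
z=\frac{1+\kappa}{2\cos(\delta/2)}-i\,\frac{1-\kappa}{2\sin(\delta/2)},\qquad|z|^2=\frac{1-2\kappa u+\kappa^2}{\sin^2\delta}=\kappa^2+\frac{(1-\kappa u)^2}{\sin^2\delta}.
\end{equation}
Note that $z=q$ if $\kappa=u.$

\begin{lemma}\label{L2}
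Let $0<\kappa<1,$ $0\le\delta<\pi/2,$ and $\mathcal E=\mathcal E(p,q,w,c)$ with $p,q$ as in \eqref{pq}. Consider the inclusion
\begin{equation}\label{ring}
\mathcal E\subset\{\lambda\in\mathbb C:\ \kappa\le|\lambda|\le1\}.
\end{equation}
For $\delta=0,$ it implies $c=0.$ For $\delta>0,$ it is equivalent to
\begin{equation}\label{cond}
w=cz,\qquad\kappa\le u,\qquad2c^2(1-\kappa u)\le\sin^2\delta.
\end{equation}
If \eqref{cond} holds and its last inequality is strict, then $q$ is the only point of $\mathcal E$ on the unit circle.
\end{lemma}
\begin{proof}
Under \eqref{ring}, the function $|F/G|^2$ has extrema at $(1,0)$ and $(0,1).$ Differentiating, we get $\re(\bar pw)=c\kappa^2$ and $\re(\bar qw)=c.$ If $\delta=0,$ then $p=\kappa q,$ so $c\kappa=c\kappa^2$ and $c=0.$ If $\delta>0,$ then $w=cz.$

Now let $\delta>0$ and $w=cz.$ Expanding and using \eqref{z}, we obtain
$$
\re(\bar pF)-\kappa^2G=\kappa(u-\kappa)\eta^2,
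$$
$$
G^2-|F|^2=\xi^2\left\{(1-\kappa^2)(\xi+2c\eta)^2+2(1-\kappa u)\left(1-\frac{2c^2(1-\kappa u)}{\sin^2\delta}\right)\eta^2\right\}.
$$
The point $p$ is the point of the convex set $\mathcal E$ nearest to the origin if and only if $\re(\bar p\lambda)\ge\kappa^2$ on $\mathcal E.$ By the first identity, this means $\kappa\le u.$ By the second, $\mathcal E$ lies in the unit disc if and only if the last inequality in \eqref{cond} holds. If that inequality is strict, then $|F|=G$ only for $\xi=0,$ and the final claim follows from the strict convexity of the disc.
\end{proof}

\begin{lemma}\label{L3}
Suppose that $\delta>0$ and \eqref{cond} holds. Let $\Omega$ be the angle subtended by $\mathcal E$ at the origin. Then $w^2\ne\kappa$ and
\begin{equation}\label{Om}
\kappa u-|w|^2=|\kappa-w^2|\cos\Omega,\qquad c\le\frac{\sqrt\kappa}{1-\kappa}\,\sin\frac\Omega2\,\tan\frac\Omega2.
\end{equation}
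\end{lemma}
\begin{proof}
We have $0<\delta\le\Omega<\pi.$ The real form $\re(e^{-i\theta}F)$ has the determinant
$$
\tfrac12\left\{\kappa u-|w|^2+\re\big(e^{-2i\theta}(\kappa-w^2)\big)\right\}.
$$
It is negative exactly when $\mathcal E$ has points on both sides of the line $\re(e^{-i\theta}\lambda)=0.$ This happens on an open interval of values of $\theta$ of length $\Omega,$ modulo $\pi.$ Hence $w^2\ne\kappa,$ and the equality in \eqref{Om} holds.

Put $\sigma_\pm=|\kappa-w^2|\pm(\kappa-|w|^2),$ so that $\sigma_-\ge0$ and $0\le\sigma_+\le2\kappa.$ Formula \eqref{z} and the equality just proved give
\begin{equation}\label{sig}
\begin{gathered}
\sigma_+\sigma_-=4\kappa(\im w)^2=\frac{\kappa c^2(1-\kappa)^2}{\sin^2(\delta/2)},\\
\sigma_+\sin^2\frac\Omega2-\sigma_-\cos^2\frac\Omega2=\kappa(1-u)=2\kappa\sin^2\frac\delta2.
\end{gathered}
\end{equation}
Multiplying these relations and maximizing the resulting quadratic in $\sigma_-,$ we get
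$$
2\kappa^2c^2(1-\kappa)^2\le\frac{\sigma_+^3\sin^4(\Omega/2)}{4\cos^2(\Omega/2)}\le2\kappa^3\,\frac{\sin^4(\Omega/2)}{\cos^2(\Omega/2)}.
$$
This is the required inequality.
\end{proof}

\begin{theorem}\label{T1}
Let $\kappa<1.$ For any solutions of PI and PII, either $\delta=0$ and $\varphi=\pi/2,$ or $\delta>0$ and
\begin{equation}\label{range}
\begin{gathered}
\kappa\le\cos\delta,\qquad\cos^2\varphi\le\frac{\sin^2\delta}{2(1-\kappa\cos\delta)},\\
\cos^2\varphi<\frac{\kappa\cos\delta\,\sin^2\delta}{1-2\kappa\cos\delta+\kappa^2}.
\end{gathered}
\end{equation}
In both cases, $\varphi\ge\pi/4,$ $\hat\Delta_m\ge\sqrt{2-\sqrt2},$ and
\begin{equation}\label{quad}
\cos\varphi\le\frac{\sqrt\kappa}{1-\kappa}\,\sin\frac\omega2\,\tan\frac\omega2.
\end{equation}
If $\varphi=\pi/4,$ then the solution of PII is not unique.
\end{theorem}
\begin{proof}
Since $\kappa<1,$ we have $P\ne Q.$ After the normalization \eqref{pq}, Lemma \ref{L1} gives a set $\mathcal E\subset\Theta_m$ with $c=\cos\varphi,$ and this set satisfies \eqref{ring}. If $\delta=0,$ then $c=0$ by Lemma \ref{L2}, and all the claims follow.

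Let $\delta>0.$ Lemma \ref{L2} gives the first two inequalities in \eqref{range}. Since $\Omega\le\omega<\pi/2,$ Lemma \ref{L3} gives \eqref{quad} and $c^2|z|^2<\kappa u.$ The latter is the third inequality in \eqref{range}. Next,
$$
c^2\le\frac{1-u^2}{2(1-\kappa u)}\le\frac12,
$$
so $\varphi\ge\pi/4,$ and the bound for $\hat\Delta_m$ follows from \eqref{ind}.

If $c^2=1/2,$ then $\kappa=u$ and $z=q.$ The value of $F/G$ at $(-2c,1)$ is then $2p-q\ne q,$ and $|2p-q|^2=4\kappa^2-4\kappa u+1=1.$ Thus $\Theta_m$ has a second point of maximal modulus.
\end{proof}

\begin{remark}\label{R1}
The bound $\varphi\ge\pi/4$ persists for any number of datasets, by the argument used for spheres in \cite{Dubiner,Vianello}. Let $P,Q$ minimize and maximize a nonconstant functional $\sum_l(\tr S_lZ)^2$ with selfadjoint $S_l.$ Rotate each $\mathbf a_j$ towards $\mathbf b_j$ with angular velocity $\varphi_j.$ Along this curve, the functional is a real trigonometric sum $f(s)$ with frequencies at most $4\varphi.$ After an affine normalization, $|f|\le1$ on $\mathbb R,$ $f(0)=-1$ and $f(1)=1.$ For such functions, $|f'|\le4\varphi\sqrt{1-f^2}$ by \cite{Duffin}, and integration gives $\pi\le4\varphi.$
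\end{remark}

\subsection{The inverse problem}

We now show that there are no further restrictions. The difficulty is that all entries of $W$ must lie in $\mathbb K.$

\begin{lemma}\label{L4}
Let $S_0$ be a symmetric $2\times2$ matrix with positive definite real and imaginary parts, let $S_1$ be the direct sum of $m$ copies of $S_0,$ and let $\lambda\in\mathbb K.$ For all sufficiently large $n,$ there exist $W$ and $\zeta$ such that $S$ is unitarily equivalent to a positive multiple of $S_1\oplus\lambda I.$
\end{lemma}
\begin{proof}
After a real orthogonal change of basis, $\re S_0$ is diagonal and the off-diagonal entry of $\im S_0$ is nonpositive. The vector $(\im S_0)^{-1}(1,1)^T$ then has positive coordinates. Repeating it $m$ times, we get a positive vector $\mathbf v\in\mathbb R^{2m}$ with $S_1\mathbf v\in\mathbb K^{2m}.$

Put $\Lambda=\mathrm{diag}\{v_j\}$ and $T=\Lambda^2\oplus\varepsilon I_{n-2m},$ where $0<\varepsilon<1.$ Define $J:\mathcal H\to\mathbb C^{2m}$ by $J\mathbf x=(v_jx_j)_{j\le2m}.$ The normal to $\mathcal H$ in the inner product given by $T$ is $T^{-1}\mathbf 1,$ whence
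$$
\Gamma:=JJ^{\ast}=I-\Big(\sum_{k=1}^nt_k^{-1}\Big)^{-1}\{v_s^{-1}v_j^{-1}\}=I+O(\varepsilon/n).
$$
The implied constants here and below depend only on $S_1$ and $\lambda.$ Since $J^{\ast}\Gamma^{-1/2}$ is an isometry, the operator
$$
S=\lambda I+J^{\ast}\Gamma^{-1/2}(S_1-\lambda I)\Gamma^{-1/2}J
$$
is unitarily equivalent to $S_1\oplus\lambda I.$ It is induced by the symmetric matrix $M=M_1\oplus\lambda\varepsilon I_{n-2m},$ where
$$
M_1=\Lambda\{\lambda I+\Gamma^{-1/2}(S_1-\lambda I)\Gamma^{-1/2}\}\Lambda=\Lambda S_1\Lambda+O(\varepsilon/n).
$$
It is also induced by $L=\Pi M\Pi,$ where $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T.$ This matrix is symmetric and has zero row sums. Hence $L=D-W$ with $W_{jj}=1+i$ and
$$
nW_{sj}=-nM_{sj}+r_s+r_j-r,\qquad s\ne j,
$$
where $r_j$ are the row sums of $M$ and $r$ is their mean.

For $j>2m,$ we have $r_j=\lambda\varepsilon.$ As $n\to\infty,$ we have $r\to\lambda\varepsilon$ and $r_j\to r^0_j:=v_j(S_1\mathbf v)_j\in\mathbb K$ for $j\le2m.$ Thus $nW_{sj}\to\lambda\varepsilon$ if $s,j>2m,$ and $nW_{sj}\to r_s^0$ if $s\le2m<j.$ For $s,j\le2m,$
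$$
nW_{sj}=-n(\Lambda S_1\Lambda)_{sj}+r_s^0+r_j^0+O(\varepsilon)+o(1),
$$
and the first term lies in the closure of $\mathbb K.$ Choosing $\varepsilon$ small and then $n$ large, we get $W_{sj}\in\mathbb K$ for all $s,j.$ Finally, replace $T$ by an admissible multiple of itself, which only rescales $S.$
\end{proof}

\begin{theorem}\label{T2}
Let $m\ge1$ and $0<\kappa<1.$ Suppose that either $(\delta,\varphi)=(0,\pi/2),$ or $\delta\in(0,\pi/2)$ and $\varphi\in[0,\pi/2]$ satisfy \eqref{range}. Then for all sufficiently large $n$ there exist $W,\zeta$ and solutions of PI and PII with these values of $\kappa,\delta,\varphi.$ Moreover, for fixed $m$ and $\kappa,$ the ratio of the two sides of \eqref{quad} can be made arbitrarily close to $1.$
\end{theorem}
\begin{proof}
Put $c=\cos\varphi$ and $w=cz,$ or $w=0$ if $\delta=0.$ The set $\mathcal E=\mathcal E(p,q,w,c)$ satisfies \eqref{ring} and subtends an angle $\Omega<\pi/2.$ For $\delta>0,$ this follows from Lemmas \ref{L2} and \ref{L3}, and for $\delta=0$ we have $\mathcal E=[\kappa,1].$

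Choose $\theta$ with $e^{i\theta}\mathcal E\subset\mathbb K,$ and unit vectors $\mathbf a,\mathbf b\in\mathbb R^2$ with $\mathbf a^T\mathbf b=c.$ Define a symmetric matrix $S_0$ by $\mathbf x^TS_0\mathbf x=e^{i\theta}F(\xi,\eta),$ where $\mathbf x=\xi\mathbf a+\eta\mathbf b.$ Note that $\|\mathbf x\|^2=G.$ Splitting a complex vector into its real and imaginary parts, we see that the numerical range of $S_0$ lies in $e^{i\theta}\mathcal E.$

Apply Lemma \ref{L4} with any $\lambda\in e^{i\theta}\mathcal E.$ Up to a positive factor, the numerical range of $S$ lies in $e^{i\theta}\mathcal E,$ so $\Theta_m\subset me^{i\theta}\mathcal E.$ Frames made of $m$ copies of one real unit vector, one in each block, show that equality holds. Hence $\omega=\Omega,$ and the frames made of $\mathbf a$ and of $\mathbf b$ solve PI and PII. All their principal angles equal $\varphi.$

For the last claim, take $c=\delta^2\sqrt\kappa/(2-2\kappa)$ and let $\delta\to0.$ Then \eqref{range} holds for small $\delta,$ and $w=O(\delta),$ so $\sigma_+\to2\kappa$ and $\Omega\to0.$ Relations \eqref{sig} give $\sigma_-\sim\kappa\delta^2/2$ and $\sin^2(\Omega/2)\sim\delta^2/2.$ Therefore, the right-hand side of \eqref{quad} is asymptotic to $c.$
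\end{proof}

The next theorem prescribes the subspaces themselves, for every $n.$ In particular, the other $m-1$ principal angles obey no additional restriction.

\begin{theorem}\label{T3}
Let $P,Q$ be the Euclidean orthogonal projections onto two $m$-dimensional subspaces of $\mathbf 1^{\perp}.$ They are the unique solutions of PI and PII for some $W$ and some scalar $T$ if and only if they are real and $\varphi>\pi/4.$ Real projections with $\varphi=\pi/4$ also occur as solutions, with $\kappa<1.$ In both cases, $W$ can be taken in the form \eqref{heat}, with both datasets arbitrarily close to the same regular simplex in $\mathbb R^{n-1}.$
\end{theorem}
\begin{proof}
Since $\psi(\bar X)=\psi(X),$ unique solutions are real, and $\varphi>\pi/4$ by Theorem \ref{T1}.

Conversely, let $P,Q$ be real and $c=\cos\varphi\le1/\sqrt2.$ We work with the Euclidean inner product, since a scalar $T$ only rescales the problem. We construct two pairs of nonnegative affine functions of a projection $Z$ of rank $m.$

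Let $\mathbf a=\mathbf a_1,$ $\mathbf b=\mathbf b_1$ be real principal vectors, and let $Z'$ be the compression of $Z$ to their span. Since $0\le Z'\le I_2,$ the operator $Z'+\frac12(1-\tr Z')I_2$ is nonnegative and has trace one. Write it as
$$
V_0\,\mathbf a\otimes\mathbf a+U_0\,\mathbf b\otimes\mathbf b+Y\,\mathbf a\otimes\mathbf b+\bar Y\,\mathbf b\otimes\mathbf a.
$$
Then $U_0,V_0\ge0,$ $|Y|^2\le U_0V_0$ and $U_0+V_0+2c\re Y=1.$ Hence
$$
|1-U_0-V_0|\le2c\sqrt{U_0V_0},\qquad U_0+V_0\ge1/2.
$$
Using the Frobenius norm, put
$$
U_1=\frac{\|Z-P\|_F^2}{\|P-Q\|_F^2},\qquad V_1=\frac{\|Z-Q\|_F^2}{\|P-Q\|_F^2}.
$$
These functions are affine because $\|Z-P\|_F^2=2m-2\tr PZ.$ They do not exceed $2m,$ since $\|P-Q\|_F^2\ge2\sin^2\varphi\ge1.$ By the Cauchy--Schwarz inequality, $|1-U_1-V_1|\le2\sqrt{U_1V_1}.$

For $0\le\varepsilon\le1/2,$ let $U=(1-\varepsilon)U_0+\varepsilon U_1$ and $V=(1-\varepsilon)V_0+\varepsilon V_1.$ The pair $(U,V)$ equals $(0,1)$ at $P$ and $(1,0)$ at $Q.$ At any $Z,$ one of the two values is at least $1/8.$ If it is $U,$ then
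$$
|1-U-V|\le2\sqrt{\{(1-\varepsilon)c^2U_0+\varepsilon U_1\}V}\le2c_\varepsilon\sqrt{UV},\qquad c_\varepsilon^2:=c^2+16m\varepsilon.
$$
By symmetry, the final bound also holds if it is $V.$

Fix a small $\delta>0.$ If $\varphi>\pi/4,$ choose $\varepsilon>0,$ independent of $\delta,$ with $c_\varepsilon^2<1/2.$ Then choose $\kappa<u$ so close to $u$ that $2c_\varepsilon^2(1-\kappa u)<\sin^2\delta.$ If $\varphi=\pi/4,$ take $\varepsilon=0$ and $\kappa=u.$ With $p,q,z$ as in \eqref{pq} and \eqref{z}, define
$$
f(Z)=Vp+Uq+(1-U-V)z.
$$
The symmetric matrix with the diagonal $V,U$ and the off-diagonal entry $(1-U-V)/(2c_\varepsilon)$ is nonnegative. It is therefore a sum of matrices $(\xi,\eta)^T(\xi,\eta),$ which shows that $f(Z)\in\mathcal E(p,q,c_\varepsilon z,c_\varepsilon).$ By Lemma \ref{L2}, $P$ minimizes $|f|$ and $Q$ maximizes it. Moreover,
$$
\re(\bar pf)=\kappa^2+\kappa(u-\kappa)U,\qquad\re(\bar qf)=1-(1-\kappa u)V.
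$$
Let $\varphi>\pi/4.$ If $|f(Z)|=\kappa,$ then $U=0,$ so $U_1=0$ and $Z=P.$ If $|f(Z)|=1,$ then $f(Z)=q$ by Lemma \ref{L2}, so $V=0$ and $Z=Q.$ Thus both extremal points are unique.

It remains to realize $f$ by datasets. Since $1=\tr Z/m,$ we have $U=\tr A_UZ$ and $V=\tr A_VZ$ with real symmetric matrices $A_U,A_V$ annihilating $\mathbf 1.$ Put
$$
L=(1+i)e^{-1}n\,\{z\Pi+m(q-z)A_U+m(p-z)A_V\},\qquad\Pi=I-n^{-1}\mathbf 1\mathbf 1^T.
$$
Then $\psi$ is a constant multiple of $f.$ Taking $\delta$ small and then $\kappa$ close to $u,$ we make $p,q,z$ arbitrarily close to $1.$ The numbers $W_{sj}=-L_{sj},$ $s\ne j,$ are then close to $(1+i)e^{-1}.$

Consider $-\ln\re W_{sj}$ as prescribed squared distances. The corresponding Gram matrix, with the $n$-th point as the origin, is close to that of the regular simplex with unit edges, so it is positive definite. The columns of its square root, together with the origin, form the first dataset. The second is obtained from $\im W$ in the same way.
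\end{proof}

By Theorem \ref{T1}, the examples with $\varphi=\pi/4$ have at least two maximum subspaces. Thus the uniqueness of the maximum point stated in \cite[Theorem 2]{Source} needs an additional hypothesis. None of our proofs uses it.

\subsection{Large samples}

Let $\mu$ be a probability measure on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ whose support is compact and infinite. Let the pairs $(\mathbf x_j^{(1)},\mathbf x_j^{(2)})$ be independent with the law $\mu,$ and define $W$ by \eqref{heat}. Denote by $k$ the kernel on the right-hand side of \eqref{heat}. We take all $\zeta_j$ equal to one number $\zeta_0\in(0,\pi/2)$ such that
\begin{equation}\label{pos}
\re\Big\{e^{i\zeta_0}\int k(x,y)\,d\mu(y)\Big\}>0,\qquad x\in\mathrm{supp}\,\mu.
\end{equation}
This is the population form of the condition $T>0,$ and it holds for all small $\zeta_0.$ No assumption is made on the dependence between the two components.

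\begin{theorem}\label{T4}
Fix $m.$ Almost surely, uniformly over all solutions of PI and PII,
$$
\|PQ\|=O(n^{-1/2}),\qquad\hat\Delta_m=\sqrt2+O(n^{-1/2}),\qquad n\to\infty.
$$
\end{theorem}
\begin{proof}
Below, $n$ is large and $\varepsilon_0$ denotes various positive constants independent of $n.$ By \eqref{pos} and the uniform law of large numbers for a continuous kernel on a compact set, $\varepsilon_0n\le t_j\le n.$ Write $e^{i\zeta_0}D_{jj}=t_j(1+ig_j),$ so that $\tan\zeta_0\le g_j=O(1).$

Let $\mathcal G,K',K''$ be induced by $\mathrm{diag}\{t_jg_j\},$ $\re W,$ $\im W.$ These operators are selfadjoint and uniformly bounded, and $K',K''\ge0$ because the Gaussian kernel is positive definite. We have
\begin{equation}\label{dec}
S=e^{-i\zeta_0}(I+i\mathcal G)-K'-iK''.
\end{equation}
Put $K=K'+K''$ and $K_\theta=K'\cos\theta+K''\sin\theta.$ Both kernels are bounded below on the support. Hence, by \eqref{psi}, $K_\theta\ge\varepsilon_0K$ whenever $\theta$ is a value of $\arg\psi.$

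\smallskip
\emph{Step 1: the top eigenvectors of $\mathcal G$ are localized.} Let $\gamma_1\ge\dots\ge\gamma_m$ be the largest eigenvalues of $\mathcal G.$ Suppose first that the $g_j$ are distinct. A real unit eigenvector $\mathbf x\in\mathcal H$ for $\gamma_l$ satisfies $t_j(g_j-\gamma_l)x_j=\nu$ with $\nu$ independent of $j.$ Here $\nu\ne0,$ since $\mathbf x$ has at least two nonzero coordinates, and we may take $\nu>0.$ Then $x_j>0$ only if $g_j>\gamma_l.$ By Cauchy interlacing, there are at most $m$ such indices. Since $\sum x_j=0,$
$$
\sum_j|x_j|=2\sum_{x_j>0}x_j\le2\sqrt{m/t_{\min}}.
$$
If some $g_j$ coincide, we perturb them and pass to the limit, obtaining orthonormal eigenvectors with the same bound. Let $Q_0$ be the projection onto the span of these $m$ vectors. As $\langle K\mathbf x,\mathbf x\rangle\le2(\sum|x_j|)^2,$ we get $\tr KQ_0=O(1/n).$

Write $\gamma_mI-\mathcal G=N_+-N_-$ for the decomposition into positive and negative parts. Then $N_+Q_0=0,$ $N_-=N_-Q_0=Q_0N_-,$ and $\mathrm{rank}\,N_-\le m-1.$

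\smallskip
\emph{Step 2: the maximum point.} Put $\chi(s)=\sqrt{m^2+s^2}$ and $\beta=\arg\psi(Q).$ By \eqref{dec} and the inequality $|\psi(Q)|\ge|\psi(Q_0)|,$
$$
\chi(\tr\mathcal GQ)\ge|\psi(Q)|+\tr K_\beta Q\ge\chi(\tr\mathcal GQ_0)-O(1/n)+\varepsilon_0\tr KQ.
$$
By Ky Fan's maximum principle, $\tr\mathcal GQ\le\tr\mathcal GQ_0.$ Both traces are at least $m\tan\zeta_0,$ and $\chi'\ge\sin\zeta_0$ on that half-line. Therefore
$$
\tr KQ=O(1/n),\qquad\tr\mathcal G(Q_0-Q)=O(1/n).
$$
Since $\tr\mathcal G(Q_0-Q)=\tr N_+Q+\tr N_-(I-Q),$ we also get $\tr N_+Q=O(1/n).$

\smallskip
\emph{Step 3: the minimum point.} Let $\alpha=\arg\psi(P).$ Since $\Theta_m$ is convex, $P$ minimizes $\re\{e^{-i\alpha}\psi(Z)\}.$ By \eqref{dec}, it maximizes $\tr BZ,$ where
$$
B=B_1-B_2,\qquad B_1=\sin(\alpha+\zeta_0)N_++K_\alpha\ge0,\qquad B_2=\sin(\alpha+\zeta_0)N_-\ge0.
$$
Thus the range of $P$ is spanned by orthonormal eigenvectors of $B$ belonging to its $m$ largest eigenvalues. Let us show that these eigenvalues are at least $\varepsilon_0.$

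One of the marginals of $\mu$ has infinite support. Choose $2m$ distinct points in it, and note that their Gaussian kernel matrix is positive definite. Surround them by small disjoint balls. By the law of large numbers, the $l$-th ball contains $n_l\ge\varepsilon_0n$ sample points. For $\mathbf y\in\mathbb C^{2m},$ let $\mathbf x$ equal $y_l/n_l$ at the sample points of the $l$-th ball and vanish elsewhere. If the balls are small enough, continuity of the kernel gives
$$
((\re W+\im W)\mathbf x,\mathbf x)_{\mathbb C^n}\ge\varepsilon_0\|\mathbf y\|^2,\qquad\text{while}\quad(T\mathbf x,\mathbf x)_{\mathbb C^n}=O(\|\mathbf y\|^2).
$$
The conditions $\mathbf x\in\mathcal H$ and $N_-\mathbf x=0$ remove at most $m$ dimensions. On the remaining subspace, $\langle B\mathbf x,\mathbf x\rangle\ge\langle K_\alpha\mathbf x,\mathbf x\rangle\ge\varepsilon_0\langle\mathbf x,\mathbf x\rangle.$ The claim follows from the minimax principle.

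\smallskip
\emph{Step 4: orthogonality.} For $R=Q_0$ and $R=Q,$ Steps 1 and 2 give
$$
\|RB_1\|^2\le\|B_1\|\tr B_1R=O(1/n).
$$
Let $\mathbf e$ be one of the unit eigenvectors from Step 3, with the eigenvalue $b\ge\varepsilon_0.$ Then $(bI+B_2)\mathbf e=B_1\mathbf e.$ Applying $Q_0,$ which commutes with $B_2\ge0,$ we get
$$
b\|Q_0\mathbf e\|\le\|Q_0B_1\mathbf e\|=O(n^{-1/2}).
$$
Applying $Q$ and using $B_2=B_2Q_0,$ we get
$$
b\|Q\mathbf e\|\le\|QB_1\mathbf e\|+\|B_2\|\,\|Q_0\mathbf e\|=O(n^{-1/2}).
$$
Hence $\|PQ\|=O(n^{-1/2}),$ and \eqref{ind} completes the proof.
\end{proof}

\begin{remark}
In \cite{Natural}, the kernel of $L$ is excluded by the weighted condition $X^{\ast}T\mathbf 1=0.$ Theorems \ref{T1}, \ref{T3} and \ref{T4} hold under this convention as well. The only change is in Step 1, where $(g_j-\gamma_l)x_j=\nu$ and $\sum t_jx_j=0,$ so the estimate acquires the bounded factor $t_{\max}/t_{\min}.$
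\end{remark}

\section{Conclusions}

Having reduced the pair of extremal trace problems to a single ellipse inscribed in an annulus, we have found the exact range \eqref{range} of the largest angle between their solutions. Unless the functional is constant, the normalized indicator is at least $\sqrt{2-\sqrt2}\approx0.765,$ and this constant is sharp for all $n$ and $m.$ Hence $\Delta_m$ can be small only through the scale of $T.$

The angle also behaves contrary to the proposed interpretation. Proportional weight matrices give its largest value $\pi/2,$ while by \eqref{quad} a smaller value forces a phase spread between the datasets. On large samples with a fixed bandwidth and a common parameter $\zeta_0,$ the normalized indicator has the same limit for identical, independent and stratified datasets. Theorem \ref{T4} does not cover shrinking bandwidths or varying $\zeta_j,$ whereas Theorem \ref{T1} applies to them without change.

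\end{document}
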